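# An Exponential Lower Bound for Analytic Reward Learning in Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reward learning in reinforcement learning from human feedback (RLHF) usually depend on a complexity measure that is hard to evaluate. An attractive alternative is to assume only that the reward is smooth in its $d$ parameters and to collect data using its gradients. This paper shows that such assumptions are insufficient, even when they control derivatives of every order. We construct realizable reward models on the Euclidean unit ball that are analytic, with an arbitrarily large fixed radius of convergence and an arbitrarily small fixed curvature. On these models every adaptive learner needs $\exp(d^{1-o(1)})$ comparisons to find a good policy, although the minimum eigenvalue of the gradient Gram matrix can be made optimal up to a constant factor. For general normed parameter sets we also locate the boundary of tractability. With curvature $\kappa$, the logarithm of the worst-case number of labels at accuracy $\varepsilon$ is $\kappa^2d/\varepsilon^2$, up to a logarithmic factor, over an explicit range. With curvature $d^{-a}$ and radius $d^{b}$, polynomially many labels suffice if $\max\{a,b\}>1/2$, and $\exp(d^{\Omega(1)})$ can be necessary if $\max\{a,b\}<1/2$.

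## 1 Introduction

RLHF fits a reward model to pairwise preferences and then optimizes a policy against the fitted reward. The policy may favor trajectories that were never labeled. The cost of the procedure therefore depends on how far a limited set of comparisons determines the reward elsewhere.

For linear rewards, a covariance matrix answers this question and shows which comparisons to collect. For smooth nonlinear rewards, Zhu et al. (2023) obtained a similar bound with gradients as features, but it contains a curvature term that does not decrease with the sample size. Chen, Chen, An and Zhang (hereafter Chen et al.) removed that term under a condition on the parameter radius. They also proposed collecting data that maximizes the minimum eigenvalue of the gradient Gram matrix at the learned parameter. Their aim was a computable guarantee, and a rule for data collection, that need no restriction on the complexity of the reward class.

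This leaves a basic question. *Do derivative bounds alone allow a good policy to be learned from polynomially many well-chosen comparisons?* The standard hard examples use rewards that are flat over a large region, such as a ReLU neuron. A nonconstant analytic reward has no flat region, and its Taylor polynomials converge geometrically. One might therefore expect analytic models close to linear ones to be tractable. We show that they are not. The contributions are as follows.

(1) We prove a lower bound of $\exp(d^{1-o(1)})$ comparisons for nearly linear analytic rewards on the Euclidean ball (Theorem 1). The exponent $1$ is optimal. The rewards that cause the difficulty have the form
$$r_\theta(\tau)=\langle u_\tau,\theta\rangle+\varepsilon\sqrt{1-\theta^{\mathrm T}E_\tau\theta}-\varepsilon, \tag{1}$$
where the matrices $E_\tau$ have arbitrarily small spectral norm.

(2) For general normed parameter sets, we prove lower bounds with the optimal dependence on curvature and the optimal threshold for the radius of convergence (Theorems 2 and 3).

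(3) We give a nonadaptive algorithm, assembled from known design tools, with a computable error bound and no eigenvalue assumption (Theorem 4). It supplies the matching upper bounds in Table 1.

| Curvature $\kappa$, radius $R$, accuracy $\varepsilon$ | Parameter set | Worst-case number of labels |
|---|---|---|
| All fixed | Euclidean ball | $\exp(d^{1\pm o(1)})$ |
| $\max\{R^2,400\}\kappa\le\varepsilon\le 1/4$ | Worst norm | $\exp(\kappa^2d/\varepsilon^2)$, up to logarithms in the exponent |
| $\kappa\asymp d^{-a}$, $R\asymp d^b$, $\max\{a,b\}<1/2$ | Worst norm | At least $\exp(d^{\Omega(1)})$ |
| $\kappa\asymp d^{-a}$, $R\asymp d^b$, $\max\{a,b\}>1/2$ | Every norm | $\mathrm{poly}(d)$ |

Table 1: Summary of the results. The accuracy is fixed in the last two rows.

## 2 Related Work

This section reviews reward learning, nonlinear and misspecified bandits, and the codes behind the construction.

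**Learning from pairwise comparisons.** Zhan et al. (2023) analyze general reward classes using covering and concentrability conditions. Zhu et al. (2023) and Chen et al. use derivative bounds instead. Our results delimit what the second approach can achieve under any data collection rule.

**Nonlinear bandits.** Generalized linear models whose link derivative is bounded above and away from zero have small eluder dimension (Russo & Van Roy, 2013). Exponential lower bounds are known for ReLU models (Dong et al., 2021; Foster et al., 2021; Li et al., 2022). Rajaraman et al. (2023) relate the cost of learning a ridge function to the flatness of its link. In those hard examples the nonlinearity is as large as the signal. In ours, the nonlinear part is analytic and can be arbitrarily small compared with the linear part.

**Misspecified linear models.** Du et al. (2020) and Lattimore et al. (2020) showed that an unknown perturbation of size $\kappa$ can force $\exp(\Omega(\kappa^2d/\varepsilon^2))$ queries. These are the closest earlier lower bounds, and we use their reduction to finding one rewarding action. Their perturbation is unrestricted apart from its size. Ours must be a known analytic function of the same parameter, with controlled Taylor coefficients of every order. Our upper bound combines their design argument with the tensor-power method of Barvinok (2014).

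**Codes with low degree along lines.** The Euclidean construction uses an expander code in the sense of Sipser & Spielman (1996), with low-degree local views as in Dinur et al. (2023). The idea of using minors to obtain many functions that are affine along prescribed directions is due to Mao (2026), who built Cayley high-dimensional expanders of polynomial degree in this way. We use products of Hankel minors to reach nearly linear size. Their leading monomials are classical (Conca, 1998). All properties of the code that we need are proved below.

## 3 Preliminaries

*Notations:* $\sigma(x)=1/(1+e^{-x})$. The symbols $\odot$ and $\otimes$ denote entrywise and tensor products. $X\succeq Y$ means that $X-Y$ is positive semidefinite. $\mathbb F_q$ is the field with $q$ elements. Unless a dependence is stated, $c$ and $C$ are positive absolute constants.

### 3.1 Markov Decision Processes

Consider a finite-horizon MDP with known dynamics and a finite trajectory set $\mathcal T$. For a trajectory reward $r$, let $J_r(\pi)=\mathbb E_{\tau\sim\pi}[r(\tau)]$. The performance gap of a policy $\hat\pi$ under the true reward $r^*$ is
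$$G(\hat\pi)=\max_\pi J_{r^*}(\pi)-J_{r^*}(\hat\pi).$$
The upper bounds do not depend on $|\mathcal T|$. The lower bounds use one state and horizon one, so trajectories are actions.

### 3.2 Human Feedback Model

The learner may submit any pair $(\tau,\tau')$, chosen adaptively. It receives a fresh label $p\in[0,1]$ with
$$\mathbb E[p]=\sigma\big(r^*(\tau)-r^*(\tau')\big).$$
Bernoulli labels give the Bradley–Terry–Luce model.

**Assumption 1** (Realizability). *The learner knows a model $\{r_\theta:\theta\in\Theta\}$, and $r^*=r_{\theta^*}$ for some $\theta^*\in\Theta$.*

## 4 Problem Formulation

Let $\Theta$ be the unit ball of a norm on $\mathbb R^d$. Fix a curvature $\kappa\in(0,1/2]$ and a radius $R\ge2$.

**Assumption 2** (Analyticity). *For every $\tau$, we have $r_\theta(\tau)=\sum_{k\ge0}P_{k,\tau}(\theta)$, where $P_{k,\tau}$ is a homogeneous polynomial of degree $k$. On $\Theta$,*
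$$|P_{0,\tau}|\le1,\qquad |P_{1,\tau}|\le 1,\qquad |P_{k,\tau}|\le\kappa R^{2-k}\quad(k\ge2). \tag{2}$$

In particular, $|r_\theta|\le3$. On the Euclidean ball, a homogeneous polynomial and its symmetric multilinear form have the same norm (Banach, 1938). Differentiating the series then gives
$$\|\nabla r_\theta\|_2\le4,\qquad \|\nabla^jr_\theta\|\le 2^{j+1}j!\,\kappa R^{2-j}\quad (j\ge2). \tag{3}$$
Thus Assumption 2 implies the smoothness assumptions of Chen et al., with constants independent of $d$. The bounds on the second and third derivatives tend to zero with $\kappa$.

The *label complexity* of a model at accuracy $\varepsilon$ is the least $n$ such that some learner using $n$ comparisons has $\mathbb E[G(\hat\pi)]\le\varepsilon$ for every $\theta^*$ and every admissible label distribution. Let $\mathsf N(d,\kappa,R,\varepsilon)$ be its supremum over models with at most $d$ parameters that satisfy Assumptions 1 and 2. Let $\mathsf N_2(d,\kappa,R,\varepsilon)$ be the same supremum with $\Theta$ restricted to Euclidean balls.

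## 5 Lower Bounds for RLHF with Analytic Function Approximation

Subsection 5.1 treats the Euclidean ball and Subsection 5.2 treats general norms. Subsection 5.3 compares the results with existing guarantees. All the lower bounds hold even if the learner is told the exact rewards of both trajectories in each comparison.

### 5.1 The Lower Bound on the Euclidean Ball

**Theorem 1.** *Fix any $\kappa\in(0,1/2]$, $R\ge2$ and $\varepsilon\in(0,1/4]$. As $d\to\infty$,*
$$\mathsf N_2(d,\kappa,R,\varepsilon)\ge\exp\big(d^{1-o(1)}\big). \tag{4}$$
*The bound is attained by a model with $d_0\le d$ parameters, even when $\theta^*$ is known to lie in a certain finite set $S$. For this model there is one distribution over pairs such that, with $\eta_\theta=r_\theta(\tau)-r_\theta(\tau')$,*
$$\mathbb E\big[\nabla\eta_\theta\nabla\eta_\theta^{\mathrm T}\big]\succeq\frac{8\kappa^2}{d_0}I\qquad\text{for every }\theta\in S. \tag{5}$$

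We sketch the proof. Let
$$\psi(h)=\frac{1-\sqrt{1-4h}}2=h+h^2+2h^3+\cdots .$$
For real $p$,
$$p-\psi(p-p^2)=\max\{0,2p-1\}. \tag{6}$$
Suppose that a linear form $\ell$ satisfies $\ell-\ell^2=h$ on a finite set $S$, where $h$ is a quadratic form that is small on the whole ball. Then $\ell-\psi(h)$ is analytic and nearly linear, but on $S$ it equals a ReLU neuron exactly.

The main task is to find an exponentially large $S$ with such a relation for each of its points. We encode functions on $\mathbb F_q^M$ that have low degree along an expanding family of lines. The form $\ell$ measures agreement with a fixed function. The variance $\ell-\ell^2$ of the agreement indicator splits into a part between lines and a part within lines. Expansion makes the first part a small quadratic form, and low degree does the same for the second. Products of Hankel minors supply enough functions. The full proof is in Appendix C.1.

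### 5.2 The Lower Bounds for General Parameter Sets

Allowing other norms gives the correct dependence on $\kappa$.

**Theorem 2.** *Let $\varepsilon\in(0,1/4]$ and $\rho=\max\{R,\sqrt{\varepsilon/\kappa}\}$. Then*
$$\mathsf N(d,\kappa,R,\varepsilon)\ge\frac18\exp\Big(\frac{\lfloor d/3\rfloor}{1536\rho^4}\Big)-1. \tag{7}$$

When $\kappa R^2\le\varepsilon$, the exponent has order $\kappa^2d/\varepsilon^2$. The proof, in Appendix C.2, applies (6) to the convex hull of random sign vectors of the form $(a,b,a\odot b)$ and their negatives.

The bound (7) is trivial once $R\ge d^{1/4}$. A relation of higher degree extends the hardness to every radius $d^\gamma$ with $\gamma<1/2$.

**Theorem 3.** *For every $\gamma\in(0,1/2)$ there is $c_\gamma>0$ such that, for all sufficiently large $d$,*
$$\mathsf N(d,d^{-\gamma},d^{\gamma},1/2)\ge\exp(d^{c_\gamma}).$$

The proof, in Appendix C.3, replaces $p-p^2$ by $p^{K-1}-p^K$ for a large constant $K$.

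### 5.3 Insight into the Lower Bounds

By (3), the trace of any gradient Gram matrix is at most $64$, so its minimum eigenvalue is at most $64/d_0$. For fixed $\kappa$, the design in (5) is therefore optimal up to a constant factor, at the true parameter and at every competing parameter in $S$. Nevertheless, its labels have the same distribution for all these parameters. The eigenvalue criterion alone cannot certify a learned reward.

This is consistent with the theorems of Chen et al. In their notation, with gradient bound $b_1$, Hessian bound $b_2$ and minimum eigenvalue $\alpha$, the nonlinear case requires the parameter radius to satisfy $B<a_1/(2a_2\sqrt{4b_1^2+\lambda})$. Their constants obey
$$a_1\le\frac{\zeta\alpha}{\lambda+\alpha},\qquad a_2\ge\frac{8\zeta b_1b_2}{(\lambda+\alpha)^{3/2}}.$$
Since $\alpha\le4b_1^2/d$, the requirement forces $b_2B/b_1<1/(4d)$. Their guarantee thus concerns relative curvature $O(1/d)$. Theorem 1 shows that no polynomial guarantee extends to curvature bounded by a constant, however small. Section 6 shows that curvature $O(d^{-1/2})$ suffices for learning a policy to fixed accuracy.

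The constructions also bear on the eluder dimension. Each contains $N$ parameters and $N$ trajectories whose reward matrix is $2\varepsilon I_N$. The eluder dimension at every scale below $2\varepsilon$ is then at least $N-1$. It can therefore be $\exp(d^{1-o(1)})$ for the class (1).

## 6 Application to Data Collection

We now give a positive result and use it to show that the lower bounds are sharp.

### 6.1 RLHF with a Polynomial Design

Choose integers $k,t\ge1$ and a reference trajectory $\tau_0$. Put
$$D=\binom{d+k}{k},\qquad L=\binom{D+t-1}{t},\qquad \Gamma=L^{1/(2t)}.$$
Let $\phi(\tau)\in\mathbb R^D$ be the coefficient vector of the polynomial $\sum_{j\le k}(P_{j,\tau}-P_{j,\tau_0})$.

---
**Algorithm 1** RLHF with a polynomial design

**Input:** $k$, $t$ and a budget $n\ge L^2$.

1. Let $\mathcal C$ be the support of the design given by Lemma 3 for the vectors $\phi(\tau)^{\otimes t}$.
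2. Compare each $\tau\in\mathcal C$ with $\tau_0$ exactly $\lfloor n/|\mathcal C|\rfloor$ times. Clip the mean label to $[\sigma(-6),\sigma(6)]$ and apply $\sigma^{-1}$ to obtain $\hat\eta(\tau)$.
3. Solve the linear program $\hat w\in\arg\min_w\max_{\tau\in\mathcal C}|\langle w,\phi(\tau)\rangle-\hat\eta(\tau)|$.
4. Return an optimal policy $\hat\pi$ for $\hat r(\tau)=\langle\hat w,\phi(\tau)\rangle$.
---

**Theorem 4.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$G(\hat\pi)\le6\Gamma\left(4\kappa R^{1-k}+\frac{L}{\sigma'(6)}\sqrt{\frac{\log(2L^2/\delta)}{n}}\right). \tag{8}$$

The bound can be evaluated before any data is collected. The proof is in Appendix C.4. It is a statistical guarantee: computing the design may require enumerating $\mathcal T$.

### 6.2 The Resulting Label Complexity

**Corollary 1.** *If $400\kappa\le\varepsilon\le1/4$, then*
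$$\log(1+\mathsf N)\le C\Big(1+\frac{\kappa^2d}{\varepsilon^2}\Big)\log\frac{2d}{\varepsilon}.$$
*If also $\kappa R^2\le\varepsilon$, then $\log(1+\mathsf N)\ge c\kappa^2d/\varepsilon^2-C$.*

**Corollary 2.** *Fix $\varepsilon\in(0,1/4]$.*

*(1) For fixed $\kappa$ and $R$, we have $\mathsf N_2\le \mathsf N\le\exp(O(d))$.*

*(2) Let $\kappa=d^{-a}/2$ and $R=2d^b$, with $a,b\ge0$ fixed. If $\max\{a,b\}>1/2$, then $\mathsf N\le d^{O(1)}$. If $\max\{a,b\}<1/2$, then $\mathsf N\ge\exp(d^{\Omega(1)})$.*

Both corollaries are proved in Appendix C.5.

## 7 Conclusion

Dimension-free derivative bounds do not make reward learning tractable. A realizable analytic reward that is arbitrarily close to linear can require $\exp(d^{1-o(1)})$ comparisons, and a well-conditioned gradient Gram matrix does not prevent this. Over general norms, the transition to polynomial complexity occurs at curvature $d^{-1/2}$ or radius $d^{1/2}$.

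Two questions remain open.

1). Theorems 2 and 3 use non-Euclidean norms. On the Euclidean ball the label complexity is superpolynomial whenever $R/\kappa=d^{o(1)}$ (Remark 1), but the exact threshold is not determined here.

2). The hard models are constructed for the purpose. It remains to identify which properties of practical architectures exclude them.

## References

S. Banach. Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 1938.

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.

G. Chen, X. Chen, B. An, and Y. Zhang. A tighter bound for reward learning in reinforcement learning from human feedback. OpenReview EyMoFzI3Oz.

A. Conca. Straightening law and powers of determinantal ideals of Hankel matrices. *Advances in Mathematics*, 1998.

I. Dinur, S. Liu, and R. Y. Zhang. New codes on high dimensional expanders. Preprint, 2023.

K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. arXiv:2102.04168, 2021.

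S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

G. Li, P. Kamath, D. Foster, and N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.

S. Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. arXiv:2609.08937, 2026.

N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

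M. Sipser and D. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 1996.

W. Zhan, M. Uehara, N. Kallus, J. Lee, and W. Sun. Provable offline preference-based reinforcement learning. Preprint, 2023.

B. Zhu, M. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023.

## A Toy Example

Take unit vectors $y_1,\dots,y_N$ with $|\langle y_i,y_j\rangle|\le\mu$ for $i\ne j$, and put $\theta_j=(y_j,y_jy_j^{\mathrm T})$. Define
$$\ell_i(u,U)=\langle y_i,u\rangle,\qquad h_i(u,U)=\langle y_i,u\rangle-y_i^{\mathrm T}Uy_i .$$
Then $h_i=\ell_i-\ell_i^2$ at every $\theta_j$, and $|h_i|\le2\mu$ on $\mathrm{conv}\{\pm\theta_j\}$. For small $\mu$, the function $\ell_i-\psi(h_i)$ is nearly linear on this set. By (6), it equals $1$ at $\theta_i$ and $0$ at every other $\theta_j$.

The example has two defects: it squares the dimension, and $h_i$ has Euclidean norm $\sqrt2$. The proof of Theorem 1 removes both.

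## B Auxiliary Lemmas

For a series $g=\sum_kg_k$ of homogeneous polynomials and $\rho\ge1$, define
$$\|g\|_\rho=\sum_k\rho^k\sup_\Theta|g_k|.$$
Expanding a product gives $\|gh\|_\rho\le\|g\|_\rho\|h\|_\rho$.

**Lemma 1.** *Suppose that there are parameters $\theta_1,\dots,\theta_N\in\Theta$ and distinct actions $\tau_1,\dots,\tau_N$ with*
$$r_{\theta_j}(\tau)=2\varepsilon\,\mathbf 1\{\tau=\tau_j\}\qquad\text{for all }j\text{ and all }\tau\in\mathcal T. \tag{9}$$
*Then the label complexity at accuracy $\varepsilon$ is at least $(N-2)/4$.*

*Proof.* Reveal the exact rewards of every submitted pair, from which the learner can simulate Bernoulli labels. Fix its internal randomness and run it with all rewards equal to zero. It inspects at most $2n$ actions and returns a policy $\pi_0$.

If $\tau_j$ is not inspected, the run under $\theta_j$ is identical and has gap $2\varepsilon(1-\pi_0(\tau_j))$. The average gap over $j$ is therefore at least $2\varepsilon(N-2n-1)/N$. This remains true after averaging over the randomness. An expected gap of at most $\varepsilon$ requires $n\ge(N-2)/4$. $\square$

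**Lemma 2.** *Let $\varepsilon\le1/4$, $\rho=\max\{R,\sqrt{\varepsilon/\kappa}\}$ and $\theta_1,\dots,\theta_N\in\Theta$. Suppose that for each $i$ there are a linear form $\ell_i$ and a polynomial $h_i$ without constant term such that*

*(a) $\sup_\Theta|\ell_i|\le3/2$ and $\|h_i\|_\rho\le1/4$;*

*(b) $h_i(\theta_j)=\ell_i(\theta_j)-\ell_i(\theta_j)^2$ for all $j$;*

*(c) $\ell_i(\theta_i)=1$, and $\ell_i(\theta_j)\le1/2$ for $j\ne i$.*

*Then the model $r_\theta(\tau_i)=2\varepsilon\big(\ell_i(\theta)-\psi(h_i(\theta))\big)$ satisfies Assumption 2 and (9).*

*Proof.* The Taylor coefficients of $\psi$ are nonnegative, so $\|\psi(h_i)\|_\rho\le\psi(1/4)=1/2$. The part of $2\varepsilon\psi(h_i)$ of degree $k$ is thus bounded on $\Theta$ by $\varepsilon\rho^{-k}$.

For $k\ge2$, we have $\varepsilon\rho^{-k}\le\kappa\rho^{2-k}\le\kappa R^{2-k}$. The linear part of the reward is bounded by $3\varepsilon+\varepsilon/\rho\le1$, and the constant part is zero. This proves (2). Equation (9) follows from (6), (b) and (c). $\square$

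**Lemma 3** (Kiefer & Wolfowitz, 1960; see Lattimore et al., 2020). *Let $Y$ be a nonempty finite set spanning a space of dimension at most $L$, where $L\ge1$. There is a distribution $\nu$ on $Y$, supported on at most $L(L+1)/2$ points, such that*
$$\langle u,y\rangle^2\le L\,\mathbb E_{y'\sim\nu}\langle u,y'\rangle^2\qquad\text{for all }u\text{ and all }y\in Y.$$

The next lemma provides the code. Let $M$ be even, let $1\le s\le M/2$, and let $q>M$ be a power of two. Put $X=\mathbb F_q^M$ and $v_a=(1,a,\dots,a^{M-1})$ for $a\in\mathbb F_q$.

A *line* is a pair $\lambda=(x,a)\in\mathcal L:=X\times\mathbb F_q$. The restriction of $f:X\to\mathbb F_q$ to this line is $f_\lambda(t)=f(x+tv_a)$. Let $\mathcal Q$ be the set of univariate polynomials over $\mathbb F_q$ of degree at most $2s$, and let
$$\mathcal F=\{f:X\to\mathbb F_q\ :\ f_\lambda\in\mathcal Q\text{ for every }\lambda\in\mathcal L\}.$$

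**Lemma 4.** *The $\mathbb F_q$-vector space $\mathcal F$ has dimension at least $(s+1)^M$.*

*Proof.* Write $x=(x_0,\dots,x_{M-1})$. For $b\in\{0,1\}$ and $I\subseteq\{0,\dots,M/2-1\}$, define
$$H_{b,I}(x)=\det(x_{i+j+b})_{i,j\in I},\qquad H_{b,\emptyset}=1.$$
Replacing $x$ by $x+tv_a$ adds $t\,(a^b a^ia^j)_{i,j\in I}$ to the matrix. This is $t$ times a matrix of rank at most one, so $H_{b,I}$ has degree at most one on every line.

Order monomials lexicographically with $x_0>x_1>\cdots$. If $i_0=\min I$, the largest variable in the matrix is $x_{2i_0+b}$. It occurs only in the corner, where its cofactor is $H_{b,I\setminus\{i_0\}}$. By induction, the leading monomial of $H_{b,I}$ is $\prod_{i\in I}x_{2i+b}$.

Given $e\in\{0,\dots,s\}^M$, put $I_{b,j}=\{i:e_{2i+b}\ge j\}$ and
$$f_e=\prod_{b=0}^1\prod_{j=1}^sH_{b,I_{b,j}}.$$
This polynomial has degree at most $2s$ on every line, and its leading monomial is $x^e$.

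Reduce $f_e$ modulo the polynomials $x_i^q-x_i$. Reduction does not increase any monomial, and it leaves $x^e$ unchanged because $s<q$. The reduced polynomials have distinct leading monomials. They are therefore linearly independent as functions on $X$. $\square$

## C Proofs of the Theorems

### C.1 Proof of Theorem 1

Let $\rho$ be as in Lemma 2. Use the notation of Lemma 4, with $q\ge8M\rho^2$, and put $\mu=M/q\le1/(8\rho^2)$.

**(1) The lines expand.** Define a symmetric operator on $\mathbb R^X$ by
$$(Aw)(x)=\mathbb E_{a,t}\,w(x+tv_a),$$
with $a$ and $t$ uniform in $\mathbb F_q$. Let $J$ be the orthogonal projection onto the constants.

The characters $x\mapsto(-1)^{\mathrm{Tr}\langle\xi,x\rangle}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$, form an orthogonal eigenbasis of $A$. The eigenvalue at $\xi$ is $\mathbb P_a(\langle\xi,v_a\rangle=0)$. For $\xi\ne0$, the expression $\langle\xi,v_a\rangle$ is a nonzero polynomial in $a$ of degree less than $M$. Hence
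$$0\preceq A-J\preceq\mu(I-J). \tag{10}$$

**(2) The parameters.** A parameter $\theta$ has one block $\theta_x\in\mathbb R^q$ for each $x\in X$ and one block $\theta_\lambda\in\mathbb R^{|\mathcal Q|}$ for each $\lambda\in\mathcal L$. Its dimension is
$$d_0=q^{M+1}+q^{M+1}q^{2s+1}\le2q^{M+2s+2}. \tag{11}$$
Let $\Theta$ be the Euclidean unit ball.

Both block sizes are powers of two. Normalized Hadamard matrices therefore give orthonormal bases $(e_c)_{c\in\mathbb F_q}$ and $(e'_u)_{u\in\mathcal Q}$ of the two block spaces, with entries $\pm q^{-1/2}$ and $\pm|\mathcal Q|^{-1/2}$ respectively. For $f\in\mathcal F$, define the unit vector $\theta^f$ by
$$\theta^f_x=\frac{e_{f(x)}}{\sqrt{2|X|}},\qquad \theta^f_\lambda=\frac{e'_{f_\lambda}}{\sqrt{2|\mathcal L|}}.$$
Let $S=\{\theta^f:f\in\mathcal F\}$.

**(3) The forms.** For $u,u'\in\mathcal Q$, let $z(u,u')$ be the fraction of points of $\mathbb F_q$ at which they agree. Either $z(u,u')=1$ or $z(u,u')\le2s/q\le\mu$. In both cases,
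$$0\le z(1-z)\le\mu(1-z). \tag{12}$$

Fix $g\in\mathcal F$. Define $w=w(\theta)\in\mathbb R^X$ by $w(x)=\sqrt2\,\langle e_{g(x)},\theta_x\rangle$, and set
$$\ell_g(\theta)=|X|^{-1/2}\sum_xw(x),$$
$$h_g(\theta)=w^{\mathrm T}(A-J)w+2\sum_{\lambda\in\mathcal L}\sum_{u\in\mathcal Q}z(u,g_\lambda)\big(1-z(u,g_\lambda)\big)\langle e'_u,\theta_\lambda\rangle^2 .$$

Since $\|w\|_2^2\le2\sum_x\|\theta_x\|_2^2$, we have $|\ell_g|\le\sqrt2$ on $\Theta$. By (10) and (12), the quadratic form $h_g$ satisfies
$$0\le h_g(\theta)\le2\mu\sum_x\|\theta_x\|_2^2+2\mu\sum_\lambda\|\theta_\lambda\|_2^2=2\mu\|\theta\|_2^2 .$$
Thus $\|h_g\|_\rho\le2\mu\rho^2\le1/4$, which gives condition (a) of Lemma 2.

**(4) The relation on $S$.** Evaluate the forms at $\theta^f$. Let $p$ be the fraction of $X$ on which $f=g$, and let $z_\lambda=z(f_\lambda,g_\lambda)$. Then $w(x)=\mathbf 1\{f(x)=g(x)\}/\sqrt{|X|}$, so
$$\ell_g(\theta^f)=p,\qquad \|w\|_2^2=p,\qquad w^{\mathrm T}Jw=p^2,\qquad\mathbb E_\lambda z_\lambda=p.$$
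Two independent uniform points of a uniform line have the same joint law as $(x,x+tv_a)$ with $x,t,a$ uniform. Hence $w^{\mathrm T}Aw=\mathbb E_\lambda z_\lambda^2$, and
$$h_g(\theta^f)=\mathbb E_\lambda z_\lambda^2-p^2+\mathbb E_\lambda\big[z_\lambda(1-z_\lambda)\big]=p-p^2 .$$
This is condition (b).

Applying (10) and (12) to the two terms of $h_g(\theta^f)$ gives
$$p(1-p)\le\mu\,p(1-p)+\mu(1-p).$$
If $f\ne g$, then $p<1$, and dividing by $1-p$ yields $p\le2\mu\le1/2$. If $f=g$, then $p=1$. This is condition (c).

Lemma 2 now gives a model of the form (1) that satisfies (9). By Lemma 4, it does so with
$$N=|\mathcal F|\ge q^{(s+1)^M}. \tag{13}$$

**(5) The Gram matrix.** The square of the $i$th coordinate of $\theta^f$ is a number $c_i\ge1/(2d_0)$ that does not depend on $f$, and $\sum_ic_i=1$. For each $y\in\{\pm1\}^{d_0}$, add an action $\tau_y$ with reward
$$r_\theta(\tau_y)=\kappa\sum_{i=1}^{d_0}y_i\big(\theta[i]^2-c_i\big).$$
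These rewards satisfy (2) and vanish on $S$, so (9) still holds.

Compare $\tau_y$ with $\tau_{-y}$ for a uniform $y$. Then $\nabla\eta_\theta=4\kappa\,y\odot\theta$. For $\theta\in S$, the Gram matrix is $16\kappa^2\,\mathrm{diag}(c_i)$, which proves (5).

**(6) The choice of sizes.** For large even $M$, take $s=\lfloor M/\log M\rfloor$ and let $q$ be the least power of two with $q\ge8M\rho^2$. Let $d_M$ be the right side of (11). Since $\rho$ is fixed,
$$\log d_M=(1+o(1))M\log M.$$
Given $d$, choose the largest even $M$ with $d_M\le d$. Then $d<d_{M+2}$, so $\log d=(1+o(1))M\log M$. By (13),
$$\log\log N\ge M\log(s+1)=(1-o(1))\log d.$$
Lemma 1 gives (4). $\square$

**Remark 1.** Suppose instead that $R/\kappa=d^{o(1)}$. Fix an even $M$, take $s=1$, and let $q$ be the largest power of two with $2q^{M+4}\le d$. Then $q\ge8M\rho^2$ for large $d$, and (13) gives $N=\Omega\big(d^{2^M/(M+4)}\big)$. As $M$ is arbitrary, $\mathsf N_2$ is superpolynomial.

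### C.2 Proof of Theorem 2

Put $m=\lfloor d/3\rfloor$, $\mu=1/(16\rho^2)$ and $N=\lfloor\frac12e^{m\mu^2/6}\rfloor$. If $N\le2$, then (7) is trivial. Otherwise draw independent uniform vectors $a_j,b_j\in\{\pm1\}^m$ for $j\le N$, and set
$$\theta_j=(a_j,b_j,a_j\odot b_j),\qquad\Theta=\mathrm{conv}\{\pm\theta_1,\dots,\pm\theta_N\}.$$
The set $\Theta$ is the unit ball of a norm on its span, which has dimension at most $d$.

For $\theta=(u,v,w)$ and $\theta'=(u',v',w')$, define
$$\ell_i(\theta)=\frac{\langle a_i,u\rangle}m,\qquad \ell_i'(\theta)=\frac{\langle a_i\odot b_i,w\rangle}m,\qquad B_i(\theta,\theta')=\frac{\langle a_i\odot b_i,\,u\odot v'\rangle}m .$$
We have $B_i(\theta_i,\theta_i)=1$. Unless $i=j=k$, the value $B_i(\theta_j,\theta_k)$ is a mean of $m$ independent uniform signs. Since $2N^3e^{-m\mu^2/2}<1$, Hoeffding's inequality lets us fix vectors for which all these means have absolute value at most $\mu$.

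Observe that
$$\ell_i(\theta_j)=B_i(\theta_j,\theta_i),\qquad \ell'_i(\theta_j)=B_i(\theta_j,\theta_j). \tag{14}$$
The first identity gives $|\ell_i|\le1$ on $\Theta$ and condition (c) of Lemma 2. Define
$$h_i(\theta)=\big[\ell_i(\theta)-\ell'_i(\theta)\big]+\big[B_i(\theta,\theta)-\ell_i(\theta)^2\big].$$
The second identity in (14) gives condition (b).

The linear form $\ell_i-\ell_i'$ vanishes at $\theta_i$ and is at most $2\mu$ in absolute value at every other $\theta_j$. The bilinear form $B_i(\theta,\theta')-\ell_i(\theta)\ell_i(\theta')$ vanishes at $(\theta_i,\theta_i)$ and is at most $2\mu$ in absolute value at every other pair $(\theta_j,\theta_k)$. By linearity in each argument, these bounds extend to $\Theta$ and $\Theta\times\Theta$. Therefore
$$\|h_i\|_\rho\le2\mu(\rho+\rho^2)\le1/4,$$
which completes condition (a). Lemmas 1 and 2 give the lower bound $(N-2)/4$, and (7) follows. $\square$

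### C.3 Proof of Theorem 3

Put $R=d^\gamma$. With $\kappa=1/R$, condition (2) asks that the part of degree $k\ge2$ be bounded by $R^{1-k}$.

Fix $\beta\in(\gamma,1/2)$ and an integer $K\ge2$ with $\beta(K-1)>\gamma K$. Let
$$m=\lfloor(d/2)^{1/K}\rfloor,\qquad\mu=m^{-\beta},\qquad N=\lfloor\exp(m^{1-2\beta}/4)\rfloor.$$
By Hoeffding's inequality and a union bound, there are unit vectors $y_1,\dots,y_N\in\{\pm m^{-1/2}\}^m$ with $|\langle y_i,y_j\rangle|\le\mu$ for $i\ne j$. Set
$$\theta_j=(1,y_j,y_j^{\otimes2},\dots,y_j^{\otimes K}),\qquad\Theta=\mathrm{conv}\{\pm\theta_j\}.$$
For large $d$, the dimension is at most $2m^K\le d$.

Fix $i$. For $0\le a\le K$, let $\ell_a$ be the linear form that pairs block $a$ with $y_i^{\otimes a}$. Then $\ell_a(\theta_j)=p^a$, where $p=\langle y_i,y_j\rangle$, and $|\ell_a|\le1$ on $\Theta$.

The linear form $h=\ell_{K-1}-\ell_K$ vanishes at $\theta_i$ and is at most $2\mu^{K-1}$ in absolute value at every other $\theta_j$. By the choice of $K$,
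$$\|h\|_R\le2d^\gamma m^{-\beta(K-1)}\longrightarrow0. \tag{15}$$

The polynomial $Z^{K-1}-Z^K$ has derivative $-1$ at $Z=1$. Hence there is a real analytic function $\omega$ near zero, depending only on $K$, with
$$\omega(0)=1,\qquad\omega(t)^{K-1}-\omega(t)^K=t.$$
For $0\le a\le K-2$, let $c_a(t)=(\omega(t)-1)\,\omega(t)^{K-2-a}$. Define
$$r_\theta(\tau_i)=\ell_{K-1}(\theta)+\sum_{a=0}^{K-2}c_a(h(\theta))\,\ell_a(\theta). \tag{16}$$

Each $c_a$ is a convergent power series with zero constant term. By (15), $\sum_a\|c_a(h)\|_R\le1$ for large $d$, uniformly in $i$. The sum in (16) therefore has only terms of degree at least two, and its $\|\cdot\|_R$ norm is at most $R$. Its part of degree $k$ is bounded by $R^{1-k}$, as required.

Now evaluate (16) at $\theta_j$, writing $\omega=\omega(h(\theta_j))$. Summing the geometric series gives
$$\begin{aligned}(p-\omega)\,r_{\theta_j}(\tau_i)&=(p-\omega)p^{K-1}+(\omega-1)(p^{K-1}-\omega^{K-1})\\&=(\omega^{K-1}-\omega^K)-(p^{K-1}-p^K)=0.\end{aligned}$$
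If $j\ne i$, then $|p|\le\mu<1/2<\omega$ for large $d$, so $r_{\theta_j}(\tau_i)=0$. If $j=i$, then $h(\theta_i)=0$ and $r_{\theta_i}(\tau_i)=1$.

Thus (9) holds with $\varepsilon=1/2$. Lemma 1 proves the theorem for any $0<c_\gamma<(1-2\beta)/K$. $\square$

### C.4 Proof of Theorem 4

Let $\eta^*(\tau)=r^*(\tau)-r^*(\tau_0)$, so that $|\eta^*|\le6$. Let $w^*$ be the vector of monomials in $\theta^*$ of degree at most $k$. Summing the tail of (2) gives
$$|\eta^*(\tau)-\langle w^*,\phi(\tau)\rangle|\le\xi:=4\kappa R^{1-k}\qquad\text{for all }\tau.$$

The symmetric tensors $\phi(\tau)^{\otimes t}$ span a space of dimension at most $L$. Lemma 3 with $u=w^{\otimes t}$ gives $|\mathcal C|\le L^2$ and
$$\max_{\tau\in\mathcal T}|\langle w,\phi(\tau)\rangle|\le\Gamma\max_{\tau\in\mathcal C}|\langle w,\phi(\tau)\rangle|\qquad\text{for all }w. \tag{17}$$

Each pair receives at least $n/(2L^2)$ labels, and $\sigma'\ge\sigma'(6)$ on $[-6,6]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
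$$\max_{\mathcal C}|\hat\eta-\eta^*|\le\xi':=\frac L{\sigma'(6)}\sqrt{\frac{\log(2L^2/\delta)}n}.$$

On this event, $w^*$ has objective value at most $\xi+\xi'$ in step 3, and hence so does $\hat w$. It follows that $|\langle\hat w-w^*,\phi\rangle|\le2(\xi+\xi')$ on $\mathcal C$. By (17),
$$\max_{\mathcal T}|\hat r-\eta^*|\le2\Gamma(\xi+\xi')+\xi\le3\Gamma(\xi+\xi').$$
The functions $\eta^*$ and $r^*$ differ by a constant, so the gap of $\hat\pi$ is at most twice this error. $\square$

### C.5 Proofs of the Corollaries

The gap is always at most $6$. Take $\delta=\varepsilon/12$ in Theorem 4, so that failure contributes at most $\varepsilon/2$ to the expected gap. Since $\Gamma\le L$, the sampling term in (8) is at most $\varepsilon/4$ for some $n\le(2L/\varepsilon)^C$. Consequently,
$$24\Gamma\kappa R^{1-k}\le\varepsilon/4\quad\Longrightarrow\quad\mathsf N\le(2L/\varepsilon)^C. \tag{18}$$
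We use the bounds $L\le D^t$ and $L\le(e(1+D/t))^t$. The second gives $\Gamma\le2(1+\sqrt{D/t})$.

*Corollary 1.* Take $k=1$, so that $D=d+1$, and $t=\lceil(400\kappa/\varepsilon)^2D\rceil$. Then $\Gamma\le\varepsilon/(100\kappa)$, and (18) applies with $\log L\le t\log D$. This gives the upper bound. The lower bound is Theorem 2 with $\rho^2=\varepsilon/\kappa$.

*Corollary 2(1).* Take $t=1$ and $k=4d$. Then $L=D\le2^{5d}$ and $\Gamma R^{1-k}\le2^{1-3d/2}$. Hence (18) applies for large $d$.

*Corollary 2(2).* If $a>1/2$, apply the upper bound of Corollary 1. If $b>1/2$, take $t=1$ and a fixed integer $k>b/(b-1/2)$. Then $L\le(2d)^k$ and
$$\Gamma R^{1-k}\le2d^{\,b-k(b-1/2)}\longrightarrow0,$$
so (18) gives a polynomial bound.

If $\max\{a,b\}<1/2$, choose $\gamma$ strictly between $\max\{a,b\}$ and $1/2$. For large $d$, we have $d^{-\gamma}\le\kappa$ and $d^\gamma\ge R$. The model of Theorem 3 then satisfies Assumption 2 with the given $\kappa$ and $R$, and its lower bound at accuracy $1/2$ also holds at accuracy $\varepsilon$. $\square$
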